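\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Bipartite matching with quantum control messages}
\author{Claude}
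\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed data center schedulers pair senders with receivers after a short exchange of control messages.
Mohanty et al.\ match about $73\%$ of the hosts of a $D$-out random graph in a single round, and ask whether any single-round algorithm can reach the maximum matching.
This article studies the question in the large-system limit when the control messages may be quantum states.
Quantum messages are shown to help.
On bipartite Erd\H{o}s--R\'enyi graphs of large constant mean degree, an algorithm with empty notifications and one-qubit requests has mean matching fraction above $0.789$, while no classical algorithm based on two-hop neighborhoods exceeds $0.782$, whatever its message length.
Quantum messages nevertheless cannot close the gap.
For every degree distribution with bounded second moment, an algorithm with $r\ge2$ stages, unbounded quantum messages, and no entanglement shared in advance leaves a mean fraction of at least $30^{-r}$ of the receivers unmatched.
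Exponential decay in $r$ is best possible.
The proof is a round elimination argument that remains valid for quantum messages.
It also shows that such algorithms need $\Omega(\log(1/\epsilon))$ rounds to match all but an $\epsilon$ fraction of a regular bipartite graph of large degree and girth, which extends a classical lower bound of Khoury and Schild.
\end{abstract}

\section{Introduction}

A data center network (DCN) with thousands of hosts cannot wait for a central scheduler before each transmission phase.
Matching-based transport protocols therefore let the hosts pair up among themselves \cite{pim,dcpim}.
Senders issue notifications (NOTIFY), receivers reply with requests (REQ), each sender issues one grant (GRANT), and each receiver accepts one of the grants that reach it.
Capacity is lost whenever two grants collide.

Mohanty et al.\ \cite{source} study this exchange on $D$-out random graphs.
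Uniform grants match at most $1-1/e\approx0.632$ of the receivers in a large system.
Placing receiver degrees in the requests, and thinning each sender to two neighbors, raises the fraction to about $0.73$.
The maximum matching, by contrast, is nearly perfect once the degrees are large.
They leave open whether any single-round decentralized algorithm can close this gap.

A limit that applies to every algorithm must say what a message can be.
In the problem formulation of \cite{source}, a sender knows its entire two-hop neighborhood.
This appears to be the most that a request could convey, since the receiver reports everything it knows.
We show that a request can be more useful than that.
A receiver that sends one entangled qubit to each neighbor obtains a larger matching than is possible with any classical requests.
Classical impossibility proofs therefore do not determine the physical limits of the exchange.

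This raises the question of whether quantum messages could close the gap altogether.
We prove that they cannot, in one round or in any fixed number of rounds, unless the hosts hold entanglement in advance, a case that we do not treat.
The main step is to show that if a receiver almost always obtains exactly one grant, then each grant can be predicted from the receiver's side of the link without the last message sent over it.

\subsection{Related Work}

Three lines of research bear on our results: classical lower bounds for local matching, lower bounds for distributed quantum algorithms, and examples of distributed quantum advantage.

Khoury and Schild \cite{ks} prove that a classical $T$-round matching algorithm on a regular tree leaves a node unmatched with probability at least $10^{-80T}$.
Their method converts a $T$-round algorithm into a $(T-1)$-round algorithm whose loss is larger by a constant factor.
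Balliu et al.\ \cite{bcdo} simplify the argument.
Khoury et al.\ \cite{kpsw} show that $\Theta(\log(1/\epsilon))$ classical rounds are needed and suffice for approximate matching in regular graphs of large degree.
These are the works closest to our lower bound, and we borrow their plan of paying a constant factor per eliminated round.
Their proofs condition on the view of a node, which has no direct counterpart for quantum messages.

This obstacle is a real one, since round elimination can prove classical lower bounds that quantum algorithms violate \cite{ghz}.
Lower bounds for linear programs do carry over to the quantum setting \cite{lp}.
They give no information about near-perfect matching in regular bipartite graphs, where a perfect fractional matching needs no communication.
Recent quantum lower bounds concern coloring rooted trees and even cycles \cite{fmz}, and coloring cycles with probability one \cite{zero}.

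Quantum advantage with messages of unbounded size was first shown for specially constructed problems \cite{lnr,ghz}.
Flin, Li, and Suomela \cite{fls} recently obtained it for symmetry breaking, including maximal matching in bounded-degree graphs.
Their result concerns the number of rounds, whereas we compare matching sizes after the same exchange.
Ferreira da Silva and Wehner \cite{sw} improve routing decisions using entanglement shared in advance, which our algorithm does not need.
Its requests superpose the vacuum with one delocalized excitation.
Such states appear in Hardy's single-photon nonlocality argument \cite{hardy}, and delocalized tokens are used for network nonlocality in \cite{rb}.
Our classical benchmark is an application of Border's inequality from auction theory \cite{border}.

\subsection{Contributions}

Our results on random graphs hold as the number of hosts tends to infinity with bounded mean degree.
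Shared randomness is allowed throughout, and entanglement shared in advance is not.
\begin{itemize}
\item \emph{One qubit outperforms every classical request.}
We give an algorithm with empty notifications and one-qubit requests, and compute its matching fraction on Erd\H{o}s--R\'enyi graphs in the limit of large mean degree (Theorem~\ref{thm:qr}).
The value exceeds $0.789$, while classical two-hop algorithms attain at most $0.782$ on these graphs (Corollary~\ref{cor:sep}).
\item \emph{No single-round algorithm closes the gap.}
On $D$-out graphs with bounded second moment, every single-round algorithm leaves at least $1/900$ of the receivers unmatched on average, even with arbitrary thinning and quantum notifications and requests.
With $r\ge 2$ stages the loss is at least $30^{-r}$ (Theorem~\ref{thm:dout}).
\item \emph{Round elimination with quantum messages.}
The underlying result (Theorem~\ref{thm:elim}) also applies to regular bipartite graphs of large degree and girth.
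There, $T$ synchronous quantum rounds leave a mean fraction of at least $30^{-T}$ unmatched (Corollary~\ref{cor:regular}).
\end{itemize}
The separation compares algorithms whose notifications carry no information.
Informative notifications let a classical algorithm do better than our qubit algorithm (Remark~\ref{rem:iter}), and we do not claim a separation in that larger class.

\noindent\textbf{Notation.}
Hilbert spaces are finite dimensional, projectors are orthogonal, and logarithms are natural.
We write $\av{X}=\bra{\psi}X\ket{\psi}$ when the state $\psi$ is clear.

\section{System Model}

\subsection{Mathematical abstraction}

There are $N$ senders $U$ and $N$ receivers $V$, each with a distinct address.
The feasible graph $G$ joins a sender to the receivers for which it has data.

\begin{assum}
\label{assum:dout}
The graph $G$ is a $D$-out random graph.
Independently, each sender draws a degree distributed as $D$ and then a uniformly random set of that many receivers.
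The law of $D$ on $\{0,\dots,N\}$ may depend on $N$, and $\sup_N\E D^2<\infty$.
\end{assum}

The choice $D\sim\Bin(N,d/N)$ with $d$ fixed gives the \emph{Erd\H{o}s--R\'enyi graph of mean degree $d$}, whose edges are independent.

\begin{defn}[$r$-stage algorithm]
Each host initially knows $N$, the law of $D$, its own address, and the addresses of its neighbors in $G$.
The hosts may share randomness that is independent of $G$, but they share no entanglement.
The two sides act alternately in stages $1,\dots,r$, with the senders acting last.
In each stage before the last, every acting host applies an arbitrary quantum operation to its memory and its received messages, and sends a register of arbitrary finite size to each neighbor.
In stage $r$, every sender performs a measurement and issues a grant to at most one neighbor.
The algorithm is \emph{classical} if all its messages are classical.
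\end{defn}

A receiver is matched if it obtains at least one grant, and $L_N$ denotes the number of matched receivers.
We call $\E L_N/N$ the \emph{mean matching fraction} and $1-\E L_N/N$ the \emph{loss}.

\subsection{Problem formulation}

Receivers know their neighbors at the start, so an empty NOTIFY on every feasible edge is not counted as a stage.
The case $r=2$ consists of REQ and GRANT, and we call such algorithms \emph{two-hop algorithms}.
A request may list all neighbors of its receiver.
Classical two-hop algorithms thus include every rule admitted by the problem formulation in \cite[Section II-B]{source}, and in particular all the degree-biased rules on the feasible graph.

The case $r=3$ allows arbitrary content in NOTIFY, and we call such algorithms \emph{single-round algorithms}.
A notification can tell its receiver to ignore the edge, so this class includes every form of thinning.

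\begin{probl}
Can quantum messages increase the mean matching fraction attainable in a given number of stages?
Can they make the loss tend to zero as the degrees grow?
\end{probl}

\section{Bipartite matching algorithms}

\subsection{Existing iterative algorithms}

Repeated proposals, in the manner of \cite{pim}, set the scale for our lower bound.

\begin{rem}
\label{rem:iter}
Fix $j$ and let $G$ be Erd\H{o}s--R\'enyi with mean degree $d$.
Using private coins, the senders can express $G$ as the union of $j$ independent Erd\H{o}s--R\'enyi graphs of mean degree at least $d/j$.
In iteration $i$, each free sender proposes to a uniformly random free neighbor in the $i$th graph.
Each receiver accepts one proposal if it can, and announces whether it is still free.
Matched senders finally grant to their partners, and the last proposals serve as grants, so $2j-1$ stages are used.

While the free fraction exceeds $d^{-1/2}$, each free sender proposes with probability at least $q=1-e^{-\sqrt d/j}$, independently and to a uniform free receiver.
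A free receiver then stays free with probability at most $e^{-q}$.
The loss is therefore at most $e^{-qj}+d^{-1/2}$, which tends to $e^{-j}$ as $d\to\infty$.
\end{rem}

\subsection{Qubit-request algorithm}

Let $\ket{W_s}$ be the uniform superposition of the $s$ strings in $\{0,1\}^s$ that contain exactly one $1$.
Fix $w\in(0,1)$, put $\gamma=\sqrt{w(1-w)}$, and define
\[
\ket{\chi_s}=\sqrt{1-w}\,\ket{0^s}+\sqrt w\,\ket{W_s}.
\]
Each qubit of $\chi_s$ has the reduced state
\[
\sigma_s=\begin{pmatrix}1-w/s&\gamma/\sqrt s\\ \gamma/\sqrt s&w/s\end{pmatrix}.
\]
In the Erd\H{o}s--R\'enyi graph, the receiver at the end of a given feasible edge has degree $s\sim1+\Bin(N-1,d/N)$.
Let $\bar\sigma=\E\sigma_s$, with eigenvalues $1-\lambda\ge\lambda$.
Write the corresponding eigenvectors as
\[
\ket{\hat0}=\cos\theta\,\ket0+\sin\theta\,\ket1,\qquad
\ket{\hat1}=-\sin\theta\,\ket0+\cos\theta\,\ket1,\qquad \theta\in[0,\pi/2].
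\]
Let $\ket{\hat W_m}$ be the analogue of $\ket{W_m}$ in this basis.

\begin{defn}[$\QR(w)$]
The qubit-request algorithm has two stages.
\begin{itemize}
\item REQ: A receiver of degree $s\ge1$ prepares $\ket{\chi_s}$ and sends one qubit to each neighbor.
\item GRANT: A sender of degree $m\ge1$ applies the unitary $J_m$ that exchanges $\ket{\hat0^m}$ with $\ket{\hat W_m}$ and fixes their orthogonal complement.
It measures each qubit in the basis $\ket{\hat0},\ket{\hat1}$.
It then grants to a uniformly random neighbor whose qubit shows $\hat1$, if there is one.
\end{itemize}
\end{defn}

To see why coherence should help, think of a $1$ as an invitation.
If each receiver sent a classical invitation with probability $w$, a sender would obtain about $\Pois(w)$ competing invitations.
In the eigenbasis of $\bar\sigma$, it sees only about $\Pois(w^2)$.
When it sees none, $J_m$ produces a grant that is still correlated with the receivers' states.

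\section{Performance analysis of two-hop algorithms}

\subsection{Asymptotic independence}

We first remove short cycles.
A \emph{lift} of $K_{N,N}$ is a finite $N$-regular bipartite graph $H$ whose nodes carry addresses, such that the neighbors of each node carry every address of the opposite side exactly once.
All addresses occur equally often in a lift.

Lifts of arbitrarily large girth exist.
Given a graph with edge set $E$, replace each node $x$ by copies $(x,z)$ with $z\in\Z_2^E$, and join $(x,z)$ to $(y,z+\one_{xy})$ for each edge $xy$.
A cycle of the new graph projects to a non-backtracking closed walk that uses every edge an even number of times.
Hence the girth at least doubles, and the construction can be repeated.

To run an algorithm on $H$, let every sender of $H$ independently choose its feasible edges as in Assumption~\ref{assum:dout}, and let every node run the program for its address.

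\begin{lem}
\label{lem:lift}
Fix $r\ge2$, and let $H$ be a lift of girth at least $8r^2$.
Under Assumption~\ref{assum:dout}, the mean matching fractions of an $r$-stage algorithm on $G$ and on $H$ differ by $o(1)$ as $N\to\infty$, uniformly over algorithms.
\end{lem}
\begin{IEEEproof}
Let $\ell\in\{r+1,r+2\}$ be even.
The probability that a receiver is matched, given the feasible graph, is determined by its feasible ball of radius $\ell$ together with the addresses in that ball.
It suffices to compare the laws of this ball in the two models.

On $H$ the ball is a tree.
Its expected size is bounded, because a receiver has on average at most $\E D$ children and at most $\E D^2$ grandchildren.
Given a shape with at most $K$ nodes, an address is repeated with probability $O(K^2/N)$.
Thus, with probability $1-O(1/K+K^2/N)$, the ball is a tree $\cT$ with at most $K$ nodes and distinct addresses.

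Fix such a tree.
Let $I$ be its set of receivers at depth less than $\ell$, and let $\pi$ be the probability that all its senders choose the neighborhoods that it prescribes.
The ball equals $\cT$ if they do so and no other sender chooses a receiver in $I$.
Hence
\[
P_H(\cT)=\pi\prod_{v\in I}\Bigl(1-\frac{\E D}{N}\Bigr)^{N-\deg_{\cT}(v)},
\qquad
P_G(\cT)\ge\pi\Bigl(1-\frac{\abs{I}\,\E D}{N}\Bigr)^{N}.
\]
It follows that $P_G(\cT)\ge(1-O(K^2/N))P_H(\cT)$.
The total variation distance is therefore $O(1/K+K^2/N)$, and we take $K=N^{1/3}$.
\end{IEEEproof}

\subsection{Classical requests}

The following bound serves as the benchmark for $\QR(w)$.

\begin{lem}
\label{lem:classical}
On Erd\H{o}s--R\'enyi graphs of any fixed mean degree $d$, every classical two-hop algorithm satisfies $\limsup_{N\to\infty}\E L_N/N\le0.782$.
\end{lem}
\begin{IEEEproof}
Fix all random bits, so that the algorithm is deterministic, and pass to a lift by Lemma~\ref{lem:lift}.
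The sets $Y_v$ of feasible edges at the receivers $v$ are independent.
Let $p_{uv}=P(u\text{ grants to }v\mid Y_v)$.
Two neighbors of $v$ in $H$ have no other common neighbor, so $v$ is unmatched with probability $\E\prod_u(1-p_{uv})$.

Put $\kappa=(1+\log4)/4$ and
\[
\phi(p)=\frac p4+\int_0^{3/4}\frac{(p-\tau)_+}{4(1-\tau)^2}\,d\tau
=\begin{cases}-\frac14\log(1-p),&p\le3/4,\\ \kappa-(1-p),&p\ge3/4.\end{cases}
\]
We claim that all numbers $p_i\in[0,1]$ satisfy
\begin{equation}
\label{eq:price}
\prod_i(1-p_i)+\sum_i\phi(p_i)\ge\kappa.
\end{equation}
Let $y$ be the product of $1-p_i$ over the indices with $p_i\le3/4$.
If there is no other index, the left side is $y-\frac14\log y\ge\kappa$.
If only $p_1$ exceeds $3/4$, then $-\log y\ge1-y$ shows that it is at least $\kappa+(1-y)(p_1-\frac34)$.
If two of the numbers exceed $3/4$, it is at least $\frac12\log4>\kappa$.

Next fix a sender $u$ and $\tau\in(0,1)$.
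The events $\{p_{uv}>\tau\}$ are independent over $v$, and each has probability at most $d/N$.
Let $t$ be the sum of their probabilities.
As $u$ issues at most one grant, $\sum_v\E[p_{uv};\,p_{uv}>\tau]$ is at most the probability of their union.
This is Border's inequality, and it gives
\[
\sum_v\E(p_{uv}-\tau)_+\le1-e^{-t}+\frac{d^2}{N}-\tau t
\le1-\tau+\tau\log\tau+\frac{d^2}{N}
=\int_0^1(p-\tau)_+\frac{dp}{p}+\frac{d^2}{N}.
\]
Also $\sum_v\E p_{uv}\le1$.
The integral form of $\phi$ now yields $\sum_v\E\phi(p_{uv})\le\int_0^1\phi(p)\,dp/p+o(1)$.
Averaging \eqref{eq:price} over the receivers, the loss is at least
\[
\kappa-\frac14\sum_{n\ge1}\frac{(3/4)^n}{n^2}-\frac14+(1-\kappa)\log\frac43-o(1).
\]
To six places, the four terms are $0.596574-0.244617-0.25+0.116058>0.218$.
\end{IEEEproof}

\subsection{Qubit requests}

\begin{thm}
\label{thm:qr}
Fix $w\in(0,1)$, and put
\[
a=e^{-w^2},\qquad c=\frac{1-a}{w^2},\qquad \beta=a-\gamma c,\qquad \eta=a-2\gamma a+\gamma^2c.
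\]
On Erd\H{o}s--R\'enyi graphs of mean degree $d$, the algorithm $\QR(w)$ satisfies
\begin{equation}
\label{eq:qr}
\lim_{d\to\infty}\lim_{N\to\infty}\frac{\E L_N}{N}
=1-e^{-\eta}\Bigl[\bigl(\sqrt{1-w}-\beta\sqrt w\bigr)^2+(1-c)w\Bigr].
\end{equation}
\end{thm}
\begin{IEEEproof}
We work on a lift and let $N\to\infty$ first, so that the binomial degrees become Poisson.
All limits below are as $d\to\infty$.
For $s\sim1+\Pois(d)$ we have $d\,\E s^{-1}\to1$ and $\sqrt d\,\E s^{-1/2}\to1$.
Hence $d\det\bar\sigma\to w-\gamma^2=w^2$, which gives
\begin{equation}
\label{eq:eig}
d\lambda\to w^2,\qquad\sqrt d\,\theta\to\gamma.
\end{equation}

Fix a receiver $v$ and condition on its feasible edges.
All other qubits received by its neighbors come from distinct receivers with independent degrees.
After averaging over those degrees, these qubits are independent copies of $\bar\sigma$.
Each neighbor of $v$ therefore performs the same two-outcome measurement $\{A,1-A\}$ on the qubit from $v$, where the outcome $A$ is a grant to $v$.
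If $v$ has degree $s\ge1$, it is unmatched with probability $\bra{\chi_s}(1-A)^{\otimes s}\ket{\chi_s}$.

We compute $A$ in the rotated basis.
The other qubits of a sender may be regarded as $K$ copies of $\ket{\hat1}$ and $K'$ copies of $\ket{\hat0}$, where $K\sim\Pois(d\lambda)$ and $K'\sim\Pois(d(1-\lambda))$ are independent.
Its degree is $m=1+K+K'$.
If $\ket{e_i}$ has a single $\hat1$, in position $i$, then
\[
J_m\ket{\hat0^m}=\ket{\hat W_m},\qquad
J_m\ket{e_i}=\ket{e_i}-m^{-1/2}\ket{\hat W_m}+m^{-1/2}\ket{\hat0^m}.
\]
Strings with two or more $\hat1$s are fixed by $J_m$.
Separating the cases $K=0$, $K=1$, and $K\ge2$, we obtain
\begin{align*}
\bra{\hat0}A\ket{\hat0}&=\E\bigl[\one_{K=0}\,m^{-1}+\one_{K=1}\,m^{-2}\bigr],\\
\bra{\hat1}A\ket{\hat0}&=\E\bigl[\one_{K=0}\,m^{-1/2}(1-m^{-1})\bigr],\\
\bra{\hat1}A\ket{\hat1}&=\E\bigl[\one_{K=0}\,(1-m^{-1})^2+\one_{K\ge1}\,(K+1)^{-1}\bigr].
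\end{align*}
By \eqref{eq:eig}, these are asymptotic to $a/d$, $a/\sqrt d$, and $c$, respectively.
Now $\ket0=\cos\theta\ket{\hat0}-\sin\theta\ket{\hat1}$ and $\ket1=\sin\theta\ket{\hat0}+\cos\theta\ket{\hat1}$.
The entries $A_{ij}=\bra iA\ket j$ in the original basis therefore satisfy
\[
dA_{00}\to\eta,\qquad\sqrt d\,A_{10}\to\beta,\qquad A_{11}\to c.
\]
Whenever $s/d\to1$, it follows that
\begin{align*}
\bra{0^s}(1-A)^{\otimes s}\ket{0^s}&=(1-A_{00})^s\to e^{-\eta},\\
\bra{W_s}(1-A)^{\otimes s}\ket{0^s}&=-\sqrt s\,A_{10}(1-A_{00})^{s-1}\to-\beta e^{-\eta},\\
\bra{W_s}(1-A)^{\otimes s}\ket{W_s}&=(1-A_{11})(1-A_{00})^{s-1}+(s-1)A_{10}^2(1-A_{00})^{s-2}\to(1-c+\beta^2)e^{-\eta}.
\end{align*}
Weighting these by $1-w$, $2\gamma$, and $w$ gives the subtracted term in \eqref{eq:qr}.
Since $\deg(v)/d\to1$ in probability, bounded convergence completes the proof.
\end{IEEEproof}

\begin{cor}
\label{cor:sep}
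On Erd\H{o}s--R\'enyi graphs of any sufficiently large fixed mean degree, $\QR(0.7)$ has limiting mean matching fraction above $0.789$.
Every classical two-hop algorithm has limiting mean matching fraction at most $0.782$ on the same graphs.
\end{cor}
\begin{IEEEproof}
For $w=0.7$ we have, to five places, $a=0.61263$, $c=0.79056$, $\beta=0.25035$, and $\eta=0.21716$.
The bracket in \eqref{eq:qr} is below $0.2611$ and $e^{-\eta}<0.8049$, so their product is below $0.2102$.
The second claim is Lemma~\ref{lem:classical}.
\end{IEEEproof}

\section{Performance limits of quantum algorithms}

We now bound all $r$-stage algorithms.
The argument follows the grants backward in time, and keeps track of how far each node is from having exactly one.

\subsection{Predicting a grant}

Throughout this subsection, $\psi$ is a unit vector in $\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_m$, and $P_i$ is a projector on $\mathcal H_i$ for $1\le i\le m$.

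\begin{defn}[Defect]
Let $S=\sum_iP_i$.
The \emph{defect} of the family $(P_i)$ in the state $\psi$ is $h=\av{\abs{S-1}}$.
\end{defn}

If $h=0$, the outcome of $P_i$ can be read from the other factors.
For $h>0$ we need to predict all $m$ outcomes with \emph{total} error $O(h)$.
The obvious guess, that $P_i=1$ when all other outcomes are zero, makes $m$ errors whenever $S=0$.
We avoid this loss through the following inequality, which is a form of number--phase uncertainty.

\begin{lem}
\label{lem:coh}
For each $i$, let $X_i$ be a Hermitian operator on $\mathcal H_i$ that is off-diagonal, meaning that $P_iX_iP_i=(1-P_i)X_i(1-P_i)=0$.
Then
\[
\Bigl|\sum_i\av{X_i}\Bigr|\le2\Bigl(3h\sum_i\av{X_i^2}\Bigr)^{1/2}.
\]
\end{lem}
\begin{IEEEproof}
Write $X_i=B_i+B_i^\dagger$ with $B_i=(1-P_i)X_iP_i$.
The operator $B=\sum_iB_i$ lowers $S$ by one.
Let $\psi_n$ be the component of $\psi$ with $S=n$, and put
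\[
p_n=\norm{\psi_n}^2,\qquad a_n=\sum_i\norm{B_i\psi_n}^2,\qquad b_n=\sum_i\norm{B_i^\dagger\psi_n}^2.
\]
Since $X_i^2=B_i^\dagger B_i+B_iB_i^\dagger$ commutes with $S$, the sum $\Sigma=\sum_i\av{X_i^2}$ equals $\sum_n(a_n+b_n)$.

For $i\ne j$, operators on the two factors commute, so
\[
\av{B_j\psi_n,B_i\psi_n}=\av{B_i^\dagger\psi_n,B_j^\dagger\psi_n}=\av{P_jB_i^\dagger\psi_n,P_iB_j^\dagger\psi_n}.
\]
The sum of the absolute values over ordered pairs is at most $\sum_i\sum_{j\ne i}\norm{P_jB_i^\dagger\psi_n}^2$.
This equals $nb_n$, because $\sum_{j\ne i}P_j$ acts as $n$ on $B_i^\dagger\psi_n$.
Consequently,
\[
\norm{B\psi_n}^2\le a_n+nb_n,\qquad\norm{B^\dagger\psi_n}^2\le(n+1)b_n.
\]
In $\av B=\sum_{n\ge1}\av{\psi_{n-1},B\psi_n}$, use the first bound for $n=1$ and the second for $n\ge2$.
We get
\[
\abs{\av B}\le\sqrt{p_0(a_1+b_1)}+\sum_{n\ge2}\sqrt{nb_{n-1}p_n}
\le\sqrt\Sigma\,\Bigl(\sqrt{p_0}+\Bigl(\sum_{n\ge2}np_n\Bigr)^{1/2}\Bigr).
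\]
Finally, $\sum_{n\ge2}np_n\le2(h-p_0)$ and $\sqrt{p_0}+\sqrt{2(h-p_0)}\le\sqrt{3h}$.
The claim follows from $\sum_i\av{X_i}=2\operatorname{Re}\av B$.
\end{IEEEproof}

We use two standard facts about the fidelity $F(\rho,\rho')=\norm{\sqrt\rho\sqrt{\rho'}}_1$.
By Uhlmann's theorem \cite{uhlmann}, if $\psi$ and $\psi'$ purify $\rho$ and $\rho'$ on the same space, then $F$ is the maximum of $\abs{\av{\psi',(1\otimes Q)\psi}}$ over unitaries $Q$ on the purifying factor.
By the theorem of Fuchs and Caves \cite{fc}, some measurement $(E_k)$ satisfies $F=\sum_k\sqrt{\tr(\rho E_k)\tr(\rho'E_k)}$.

\begin{lem}
\label{lem:pred}
There are projectors $C_1,\dots,C_m$, with $C_i$ acting on the factors other than $\mathcal H_i$, such that
\[
\sum_i\norm{(P_i-C_i)\psi}^2\le6h\qquad\text{and}\qquad\av{C_i}\le2\av{P_i}\quad\text{for every }i.
\]
\end{lem}
\begin{IEEEproof}
Choose $C_i$ to minimize $\delta_i=\norm{(P_i-C_i)\psi}^2$.
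The two projectors commute, and $\delta_i$ is the probability that their outcomes differ.
The choice $C_i=0$ shows that $\delta_i\le\av{P_i}$, so $\av{C_i}\le\av{P_i}+\delta_i\le2\av{P_i}$.

Fix $i$.
Let $Z=1-2P_i$, let $\rho$ be the reduced state on $\mathcal H_i$, and let $\rho'=Z\rho Z$.
Then $1-2\delta_i$ is the maximum of $\av{Z\otimes Q}$ over Hermitian unitaries $Q$ on the other factors.
This maximum is the trace norm of the Hermitian operator $\tr_{\mathcal H_i}(Z\ket\psi\bra\psi)$.
It therefore also equals the maximum of $\abs{\av{Z\otimes Q}}$ over all unitaries.
As $Z\psi$ purifies $\rho'$, Uhlmann's theorem gives $1-2\delta_i=F(\rho,\rho')$.

Take the measurement of Fuchs and Caves, with outcome probabilities $q_k$ under $\rho$ and $q_k'$ under $\rho'$.
Put $y_k=(q_k-q'_k)/(q_k+q'_k)$, with $y_k=0$ if the denominator vanishes.
Then
\[
2\delta_i=\frac12\sum_k\bigl(\sqrt{q_k}-\sqrt{q'_k}\bigr)^2\le\frac12\sum_k(q_k+q'_k)y_k^2=:\xi_i.
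\]
The operator $Y=\sum_ky_kE_k$ satisfies $Y^2\le\sum_ky_k^2E_k$, since the difference is $\sum_k(y_k-Y)E_k(y_k-Y)$.
Its off-diagonal part $X_i=(Y-ZYZ)/2$ obeys
\[
\av{X_i}=\tfrac12\tr\bigl((\rho-\rho')Y\bigr)=\xi_i,\qquad
\av{X_i^2}\le\tfrac12\av{Y^2+ZY^2Z}=\tfrac12\tr\bigl((\rho+\rho')Y^2\bigr)\le\xi_i.
\]
Lemma~\ref{lem:coh} gives $\sum_i\xi_i\le2(3h\sum_i\xi_i)^{1/2}$.
Hence $\sum_i\xi_i\le12h$ and $\sum_i\delta_i\le6h$.
\end{IEEEproof}

Predictions made at different times need not commute, so we cannot compare them by a union bound.
The next lemma takes its place.

\begin{lem}
\label{lem:pert}
Let $P_i'$ be another projector on $\mathcal H_i$ for each $i$, and let $\delta=\sum_i\norm{(P_i'-P_i)\psi}^2$.
The defect $h'$ of $(P'_i)$ satisfies
\[
h'\le h+3\delta+\tfrac{15}{2}\sqrt{h\delta}.
\]
\end{lem}
\begin{IEEEproof}
Put $\Pi=\prod_i(1-P_i)$, and define $S'$ and $\Pi'$ in the same way from $(P_i')$.
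Since $\abs{S-1}=S-1+2\Pi$, it suffices to bound $\av{S'-S}$ and $\av{\Pi'-\Pi}$.

Let $\Delta_i=P'_i-P_i$.
Direct multiplication shows that $\Delta_i^2$ commutes with $P_i$ and $P_i'$, and that
\[
P_i\Delta_iP_i=-P_i\Delta_i^2,\qquad(1-P_i)\Delta_i(1-P_i)=(1-P_i)\Delta_i^2.
\]
The off-diagonal part $X_i$ of $\Delta_i$ thus satisfies $\Delta_i\le\Delta_i^2+X_i$.
Taking diagonal blocks in the expansion of $\Delta_i^2$ gives $\Delta_i^2=(\Delta_i-X_i)^2+X_i^2\ge X_i^2$.
By Lemma~\ref{lem:coh},
\[
\av{S'-S}\le\delta+2\sqrt{3h\delta}.
\]

The operator $\Gamma=\sum_i\Delta_i^2$ commutes with all the projectors, and $\av\Gamma=\delta$.
From $1-\Pi\le S$ and $(1-P_i')P_i(1-P_i')=(1-P_i')\Delta_i^2$, we get $\Pi'(1-\Pi)\Pi'\le\Gamma\Pi'$.
On the eigenspace where $\Gamma=g$, the operator $\Pi'(1-\Pi)$ therefore has norm at most $\sqrt g$.
Summing over eigenspaces gives $\norm{\Pi'(1-\Pi)\psi}^2\le\delta$, so $\norm{\Pi'\psi}\le\norm{\Pi\psi}+\sqrt\delta$.
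As $\av\Pi\le h$, we conclude that
\[
\av{\Pi'-\Pi}\le\delta+2\sqrt{h\delta}.
\]
The claim follows because $2\sqrt3+4<15/2$.
\end{IEEEproof}

\subsection{Round elimination}

\begin{defn}[Circuit]
Let $H$ be a finite bipartite graph with $n$ senders and $n$ receivers.
Its \emph{sites} are its nodes and its edges, and each site carries a Hilbert space.
For $0\le t\le r$, let $\cA_t$ be the set of senders if $r-t$ is even, and the set of receivers otherwise.

An \emph{$r$-stage circuit} starts from a product $\Psi_0$ of pure states on the sites.
For $1\le t<r$ it sets $\Psi_t=R_t\Psi_{t-1}$, where the layer $R_t$ consists of one unitary gate for each $x\in\cA_t$, acting on $x$ and its incident edges.
Finally, each sender $u$ has mutually orthogonal projectors $(M_e:e\ni u)$, acting on $u$ and its incident edges.
They are measured in the state $\Psi_{r-1}$, and the outcome $M_e$ is a grant along $e$.
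\end{defn}

\begin{thm}
\label{thm:elim}
Let $r\ge2$, and let $H$ have girth at least $8r^2$.
Suppose that an $r$-stage circuit on $H$ issues a grant along each edge with probability at most $2^{-r-6}$.
Then the mean fraction $\epsilon$ of receivers without a grant is at least $30^{1-r}$.
If $r=2$, it is at least $1/18$.
\end{thm}
\begin{IEEEproof}
Place each edge site at distance $1/2$ from its endpoints, so that a gate acts on a set of diameter at most one.
Every operator that we attach to a node will be supported within distance $r^2+r$ of it.
By the girth assumption, $H$ is a tree on this scale.

For an edge $e=xy$, the \emph{open branch} at $x$ through $e$ consists of the sites within this distance of $x$ that lie on $y$'s side of $e$.
It excludes the site $e$.
Adding $e$ gives the \emph{closed branch}.
The closed branches at a node are disjoint.

\emph{Step 1: moving the grants backward.}
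For $t=r-1,\dots,0$ and each edge $e=xy$ with $x\in\cA_t$, we construct a projector $P_e^t$.
It will be supported on the closed branch at $x$ through $e$, within distance $\ell_t$ of $x$.
Let $h_t$ be the average over $x\in\cA_t$ of the defect of $(P_e^t:e\ni x)$ in $\Psi_t$.
We start with $P_e^{r-1}=M_e$ and $\ell_{r-1}=2$.

Suppose that $P^t$ is defined and $t\ge1$.
Fix $x\in\cA_t$, and let $\Lambda$ be the set of sites within distance $\ell_t$ of $x$.
Call a gate in the first $t$ layers \emph{inner} if it touches $\Lambda$ or shares a site with a later inner gate.
All other gates can be moved after the inner ones, so $R_t\cdots R_1=R_{\mathrm{out}}R_{\mathrm{in}}$.
Here $R_{\mathrm{in}}$ is supported within distance $\ell_t+t$ of $x$, and no gate of $R_{\mathrm{out}}$ touches $\Lambda$.

The restriction of $R_{\mathrm{in}}\Psi_0$ to the ball of radius $\ell_t+t$ is pure.
Apply Lemma~\ref{lem:pred} to it, taking the site $x$ as $\mathcal H_0$ and the closed branches within the ball as the other factors.
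Conjugate the resulting projectors by $R_{\mathrm{out}}$, and call the results $C_e^t$.
Conjugation enlarges a support by distance at most $t$.
It cannot carry the support across $e$, because no gate of $R_{\mathrm{out}}$ touches $e$.
Thus $C_e^t$ is supported on $x$'s side of $e$, that is, on the \emph{open} branch at $y$ through $e$.

Since $R_{\mathrm{out}}$ commutes with $P_e^t$, the bounds of Lemma~\ref{lem:pred} hold in the state $\Psi_t$.
Summing over $x$ gives
\begin{equation}
\label{eq:agree}
\frac1n\sum_e\norm{(P_e^t-C_e^t)\Psi_t}^2\le6h_t,\qquad
\norm{C_e^t\Psi_t}^2\le2\norm{P_e^t\Psi_t}^2.
\end{equation}
Define $P_e^{t-1}=R_t^\dagger C_e^tR_t$.
The node $y$ has no gate in layer $t$, so this projector is supported on the closed branch at $y$ through $e$.
We may take $\ell_{t-1}=\ell_t+2t+2$, which leads to $\ell_0=r^2+r$.
Note that $h_{t-1}$ is also the average defect of the families $(C_e^t:e\ni y)$ in $\Psi_t$.

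\emph{Step 2: the last two defects.}
Let $g$ be the mean fraction of senders that issue no grant.
The identity $\abs{S-1}=S-1+2\cdot\one_{S=0}$ gives $h_{r-1}=2\epsilon-g$.
At a sender $u$, the projectors $C_e^{r-1}$ lie on distinct open branches.
They therefore commute with one another and with every $M_f$ for $f\ni u$.
Measuring all of them together and using \eqref{eq:agree}, we obtain $h_{r-2}\le g+6h_{r-1}$.
Hence
\begin{equation}
\label{eq:start}
h_{r-1}\le2\epsilon,\qquad h_{r-2}\le12\epsilon.
\end{equation}

\emph{Step 3: the recursion.}
Let $2\le t\le r-1$, and let $e=xy$ with $x\in\cA_t$.
The projector $C_e^{t-1}$ lies on the open branch at $x$ through $e$.
So does $P'_e=R_tC_e^{t-1}R_t^\dagger$, because $y$ has no gate in layer $t$.
The families $(P'_e:e\ni x)$ have average defect $h_{t-2}$ in $\Psi_t$.
By the definition of $P_e^{t-1}$,
\[
\norm{(P_e^t-P'_e)\Psi_t}\le\norm{(P_e^t-C_e^t)\Psi_t}+\norm{(P_e^{t-1}-C_e^{t-1})\Psi_{t-1}}.
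\]
Together with \eqref{eq:agree}, this shows that
\[
\frac1n\sum_e\norm{(P_e^t-P'_e)\Psi_t}^2\le\delta_t:=6\bigl(\sqrt{h_t}+\sqrt{h_{t-1}}\bigr)^2.
\]
Both $P_e^t$ and $P'_e$ act on the closed branch at $x$ through $e$, so Lemma~\ref{lem:pert} applies at every $x\in\cA_t$.
Averaging with the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:rec}
h_{t-2}\le h_t+3\delta_t+\tfrac{15}2\sqrt{h_t\delta_t}.
\end{equation}

For $r\ge3$, the bounds \eqref{eq:start} give $\delta_{r-1}\le143\epsilon$ and then $h_{r-3}\le600\epsilon$.
Further, if $h_t\le z$ and $h_{t-1}\le30z$, then $\delta_t\le252z$ and \eqref{eq:rec} gives $h_{t-2}\le900z$.
Induction from $h_{r-2}\le20\epsilon$ and $h_{r-3}\le600\epsilon$ shows that, for every $r\ge2$,
\begin{equation}
\label{eq:top}
h_0\le20\cdot30^{r-2}\epsilon.
\end{equation}

\emph{Step 4: the initial state.}
The state $\Psi_0$ is a product, so the outcomes of $(P_e^0:e\ni x)$ are independent Bernoulli variables.
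By \eqref{eq:agree}, their means $p_e$ are at most $2^{r-1}2^{-r-6}=1/128$.
Put $\mu=\frac{128}{127}\sum_ep_e$, so that $\prod_e(1-p_e)\ge e^{-\mu}$.
The defect at $x$ is
\[
\sum_ep_e-1+2\prod_e(1-p_e)\ge\tfrac{127}{128}\bigl(\mu+2e^{-\mu}\bigr)-1\ge\tfrac{127}{128}(1+\log2)-1>\tfrac23.
\]
Thus $h_0>2/3$.
The two claims follow from \eqref{eq:top} and \eqref{eq:start}.
\end{IEEEproof}

\subsection{Random and regular graphs}

\begin{thm}
\label{thm:dout}
Under Assumption~\ref{assum:dout}, for each fixed odd $r\ge3$, every $r$-stage algorithm satisfies
\[
\limsup_{N\to\infty}\frac{\E L_N}{N}\le1-30^{1-r}.
\]
In particular, the limiting loss is at least $1/900$ for single-round algorithms, and at least $30^{-r}$ for every $r\ge2$.
On Erd\H{o}s--R\'enyi graphs, the limiting loss of every two-hop algorithm is at least $1/18$.
\end{thm}
\begin{IEEEproof}
Pass to a lift $H$ by Lemma~\ref{lem:lift}, and fix the shared randomness.
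We express the algorithm, together with the random choice of feasible edges, as a circuit on all of $H$.

Each sender starts with a register in the state $\sum_I\sqrt{P(I)}\,\ket I$, where $I$ ranges over its possible feasible neighborhoods.
This register is used only as a control, so it acts as a classical random input.
Since $r$ is odd, the senders act first, and they write a feasibility flag on each incident edge site.
The receivers use these flags as controls.
Ancillas in the node sites make all other operations unitary and make the final measurements projective.

An edge can carry a grant only if it is feasible, which has probability $\E D/N\to0$.
Theorem~\ref{thm:elim} therefore applies for large $N$.
An algorithm with an even number $r$ of stages is also an $(r+1)$-stage algorithm, which gives the bound $30^{-r}$.

For Erd\H{o}s--R\'enyi graphs the flags are independent.
Each edge site can then start with its flag in the state $\sqrt{1-d/N}\ket0+\sqrt{d/N}\ket1$.
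No initial sender stage is needed, and Theorem~\ref{thm:elim} applies with $r=2$.
\end{IEEEproof}

\begin{rem}
The loss in Theorem~\ref{thm:dout} is a gap to the centralized optimum.
Let $D=d$ or $D\sim\Bin(N,d/N)$.
If the maximum matching has at most $(1-2/d)N$ edges, K\H{o}nig's theorem gives sets $A\subseteq U$ and $B\subseteq V$ with no edge between them and $\abs A+\abs B\ge(1+2/d)N$.
Then $\abs A\abs B\ge2N^2/d$, so such sets exist with probability at most $4^Ne^{-2N}\to0$.
The maximum matching fraction thus tends to one with $d$, while the single-round loss stays at least $1/900$.
This answers the question of \cite{source} in the negative, for classical and quantum messages alike.
By Remark~\ref{rem:iter}, the optimal loss on Erd\H{o}s--R\'enyi graphs is $e^{-\Theta(r)}$ in the limit of large $d$.
\end{rem}

In the quantum-LOCAL model, all nodes exchange quantum messages of unbounded size with their neighbors in each synchronous round.
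Each node finally names at most one neighbor, and two nodes are matched if they name each other.
We take the port numberings to be independent and uniform, and allow the nodes to know their side of the bipartition and to draw random identifiers.

\begin{cor}
\label{cor:regular}
Let $T\ge1$, and let $H$ be a $d$-regular bipartite graph with $d\ge2^{T+7}$ and girth at least $2T+6$.
Every $T$-round quantum-LOCAL algorithm without prior entanglement leaves a mean fraction of at least $30^{-T}$ of the nodes of $H$ unmatched.
\end{cor}
\begin{IEEEproof}
The outputs of the senders can be produced in $r=T+1$ alternating stages.
In stage $j\le T$, the acting side sends its messages of rounds $j-1$ and $j$, or only those of round $1$ if $j=1$.
These depend only on messages of rounds up to $j-1$, which have already arrived.
In stage $T+1$, each sender grants to the neighbor that it names.
A receiver without a grant is unmatched, and the two sides have equally many unmatched nodes.

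The probability that a receiver obtains no grant depends only on its ball of radius $T+2$, which is a regular tree.
We may therefore enlarge the girth to $8r^2$ by the construction preceding Lemma~\ref{lem:lift}, keeping the same node programs.
Fix the shared randomness, and treat the port numberings as private random inputs.
By symmetry, each edge carries a grant with probability at most $1/d\le2^{-r-6}$.
Theorem~\ref{thm:elim} now applies.
\end{IEEEproof}

\section{Numerical evaluations}

Table~\ref{tab:values} compares the limiting mean matching fractions on Erd\H{o}s--R\'enyi graphs of large mean degree.
The first two entries are from \cite{source}, and the others evaluate the formulas proved above.
The advantage of $\QR(w)$ does not depend on precise tuning, since all three listed values of $w$ exceed the classical bound.

\begin{table}[htbp]
\caption{Limiting mean matching fractions}
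\label{tab:values}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Algorithm & Stages & Messages & Fraction\\
\midrule
Uniform selection & 1 & none & $0.632$\\
Two choices with greedy selection & 3 & classical & $0.731$\\
Any classical two-hop algorithm & 2 & classical, unbounded & $\le0.782$\\
$\QR(0.6)$ & 2 & one qubit & $0.7866$\\
$\QR(0.7)$ & 2 & one qubit & $0.7899$\\
$\QR(0.8)$ & 2 & one qubit & $0.7868$\\
Any two-hop algorithm & 2 & quantum, unbounded & $\le17/18$\\
Any single-round algorithm & 3 & quantum, unbounded & $\le899/900$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On Erd\H{o}s--R\'enyi graphs of large mean degree, one qubit per request yields a larger matching than complete classical knowledge of the two-hop neighborhood.
Without prior entanglement, however, quantum messages do not change the order of the number of stages needed to reach loss $\epsilon$ on these graphs, which remains $\log(1/\epsilon)$.

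The constants in our quantum bounds are not claimed to be sharp.
The best two-hop matching fraction at large mean degree lies between $0.789$ and $17/18$.
It remains open whether quantum messages also help when notifications carry information, and whether Theorem~\ref{thm:dout} holds when the hosts share entanglement before the feasible graph is drawn.

\end{document}
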